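# A Short Proof of the Error Bound for Margin Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mason, Bartlett and Baxter bounded the error of a thresholded convex combination of classifiers by the sample average of a margin cost function plus a complexity penalty. Their proof builds a random approximation to each convex combination and then applies the probabilistic method. In this paper we show that no approximation is needed. We write the polynomial in their admissibility condition as the diagonal of a function that is affine in each of its arguments. An affine function on a convex hull is largest at a vertex, and the theorem follows from this fact and Hoeffding's inequality. The proof gives the original constants, and it applies unchanged to real-valued base hypotheses. We also use it to prove the version for classes of finite VC-dimension, which was announced without details.

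**Keywords:** voting methods, margins analysis, error bounds, polar forms

## 1. Introduction

A voting method predicts a label $y\in\{-1,1\}$ for an input $x\in X$ by thresholding a function $f$ from $\mathrm{co}(H)$, the set of finite convex combinations of a class $H$ of base hypotheses. The *margin* of $f$ on $(x,y)$ is $yf(x)$, and the error of $f$ is the probability that the margin is not positive. Because $f$ is chosen after the training data are seen, an error bound must hold for all of $\mathrm{co}(H)$ at once. The difficulty is that this set is infinite even when $H$ is finite.

Schapire et al. (1998) met this difficulty by replacing $f$ with the average of $N$ base hypotheses, drawn at random according to the weights of $f$. Mason, Bartlett and Baxter (2000) shortened that argument and extended it to general cost functions of the margin. Their main result is Theorem 3 below, and their proof is the simplest earlier proof of it that we know.

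Later work has sought sharper bounds, using more machinery. Langford, Seeger and Megiddo (2001) combine the random approximation with a PAC-Bayes theorem. Koltchinskii and Panchenko (2002) treat Lipschitz cost functions by symmetrization, contraction and a martingale inequality. Larsen and Schalburg (2025) use both the random approximation and contraction to obtain asymptotically tight bounds for finite $H$. Høgsgaard (2026) uses a ghost sample and Rademacher averages for VC classes, when all training margins are large.

Here we ask how little is needed to prove the theorem of Mason et al. with its exact constants. The only outside result we use is the following bound for a single fixed function, which they also use. Throughout, $S$ consists of $m$ independent examples from a distribution $P$ on $X\times\{-1,1\}$. We write $\mathbf E_P$ for expectation under $P$ and $\mathbf E_S$ for the average over $S$. All functions on $X$ or $X\times\{-1,1\}$ are measurable.

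**Theorem 1** (*Hoeffding (1963)*)**.** *If $\ell(x,y)$ takes values in an interval of length at most $B$, where $B>0$, then for every $\epsilon>0$,*

$$\Pr\big[\mathbf E_P\ell-\mathbf E_S\ell\ge\epsilon\big]\le\exp(-2m\epsilon^2/B^2).$$

If a cost function were affine in the margin, the gap between its expectation and its sample average would be affine in $f$, and so would be largest at a member of $H$. A polynomial of degree $N$ is not affine, but it can be made affine in each of $N$ separate copies of its variable. The gap is then largest at an $N$-tuple of members of $H$, and there are only $|H|^N$ of these.

Section 2 turns this observation into a proof. Section 3 compares that proof with the original and identifies the ideas it borrows. Section 4 gives two extensions, and Section 5 concludes.

## 2. Theory

We follow the notation of Mason et al. (2000). Thus $\mathrm{sgn}(t)$ is $1$ for $t\ge0$ and $0$ otherwise, $\mathbb N=\{1,2,\dots\}$, and a *margin cost function* is a nonnegative function on $[-1,1]$. Let $Q_{N,\alpha}$ be the distribution of the average of $N$ independent signs, each equal to $1$ with probability $(1+\alpha)/2$. The following condition is theirs.

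**Definition 2.** Margin cost functions $C_1,C_2,\dots$ form a *$B$-admissible* family if, for each $N$, some function $\Psi_N$ on $[-1,1]$, with values in an interval $Y_N$ of length at most $B$, satisfies

$$\mathrm{sgn}(-\alpha)\le\mathbf E_{Z\sim Q_{N,\alpha}}\Psi_N(Z)\le C_N(\alpha)\qquad(-1\le\alpha\le1).\tag{1}$$

For instance, $C_N(\alpha)=2\Pr_{Z\sim Q_{N,\alpha}}[Z\le0]$ defines a $2$-admissible family, with $\Psi_N(z)=2\,\mathrm{sgn}(-z)$.

Mason et al. proved the next theorem for base hypotheses with values in $\{-1,1\}$. We allow values in $[-1,1]$, since the proof is the same.

**Theorem 3.** *Let $B>0$ and $0<\delta<1$. Suppose that $\{C_N\}$ is $B$-admissible and that $H$ is a finite, nonempty set of functions from $X$ to $[-1,1]$. Then, whatever the distribution $P$, with probability at least $1-\delta$ the inequality*

$$\Pr\nolimits_P[yf(x)\le0]<\mathbf E_S[C_N(yf(x))]+\epsilon_N$$

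*holds simultaneously for all $N\in\mathbb N$ and $f\in\mathrm{co}(H)$, where*

$$\epsilon_N=\sqrt{\frac{B^2}{2m}\left(N\ln|H|+\ln\frac{N(N+1)}{\delta}\right)}.$$

**Proof:** Write out the expectation in (1), giving each sign its own parameter $\alpha_j\in[-1,1]$:

$$M_N(\alpha_1,\dots,\alpha_N)=\sum_{z\in\{-1,1\}^N}\Psi_N\Big(\frac{z_1+\dots+z_N}{N}\Big)\prod_{j=1}^N\frac{1+z_j\alpha_j}{2}.$$

This is a weighted average of values of $\Psi_N$, so it lies in $Y_N$. It is affine in each argument, and hence so is

$$D_N(f_1,\dots,f_N)=(\mathbf E_P-\mathbf E_S)\,M_N\big(yf_1(x),\dots,yf_N(x)\big).$$

For every sample and every $f\in\mathrm{co}(H)$,

$$\Pr\nolimits_P[yf(x)\le0]-\mathbf E_S[C_N(yf(x))]\;\le\;D_N(f,\dots,f)\;\le\;\max_{\mathbf h\in H^N}D_N(\mathbf h).\tag{2}$$

The first inequality is (1). The second holds because an affine function on $\mathrm{co}(H)$ is largest at a member of $H$, which we apply to one argument at a time.

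By Theorem 1, each fixed $\mathbf h\in H^N$ has $D_N(\mathbf h)\ge\epsilon_N$ with probability at most

$$\exp(-2m\epsilon_N^2/B^2)=\frac{\delta}{N(N+1)|H|^N}.$$

These bounds sum to $\delta$ over all $N$ and $\mathbf h$. So with probability at least $1-\delta$, the right side of (2) is less than $\epsilon_N$ for every $N$. ∎

The original definition also permits $B=0$, but the strict inequality can then fail: take $C_N=\Psi_N=1$ and a hypothesis that is always wrong. The weak inequality is trivial in that case, since $B=0$ forces $C_N\ge1$.

For completeness, we recall the standard proof of Theorem 1. Let $K(\lambda)=\ln\mathbf E_P\exp(\lambda(\mathbf E_P\ell-\ell))$, so that $K(0)=K'(0)=0$. The second derivative $K''(\lambda)$ is the variance of $\ell$ under a reweighting of $P$, and so is at most $B^2/4$. Hence $K(\lambda)\le\lambda^2B^2/8$. For $\lambda>0$, independence and Markov's inequality bound the probability in question by $\exp(m\lambda^2B^2/8-m\lambda\epsilon)$, and we take $\lambda=4\epsilon/B^2$.

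## 3. Comparison

### 3.1. *The original argument*

Both proofs end with Hoeffding's inequality and a union bound, and we have kept the original weights $1/(N(N+1))$. They differ in how they pass from $\mathrm{co}(H)$ to a finite set, which occupies most of the original proof. To make that passage, Mason et al.

1. introduce the class $\mathrm{co}_N(H)$ of averages of $N$ base hypotheses;
2. use the weights of $f$ to construct a random member $g$ of this class;
3. identify the distribution of $yg(x)$ on each example as $Q_{N,yf(x)}$;
4. exchange the expectation over $g$ with $\mathbf E_P$, and again with $\mathbf E_S$;
5. use the probabilistic method to turn an $f$ that violates the bound into a $g$ with a large deviation.

In Section 2 these steps are replaced by the definitions of $M_N$ and $D_N$ and the single line (2). There is no approximating class and no random classifier, and the weights of $f$ are never named.

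Step 3 is also what ties the original argument to binary hypotheses. If $H$ contains only the zero function, for example, then $yg(x)$ is constant and does not have distribution $Q_{N,0}$. Real values would therefore call for a further random rounding. Inequality (2) has no such step.

### 3.2. *Related ideas*

The ingredients of (2) are classical. The middle term of (1) is a Bernstein polynomial, and $M_N$ is its *polar form*, or blossom (Ramshaw, 1989). The second inequality in (2) is a case of the convex hull property of such polynomials. Hoeffding (1956) used the same separately affine function to study independent trials with unequal success probabilities.

In learning theory, the reduction of a *linear* functional from $\mathrm{co}(H)$ to $H$ is standard, and Koltchinskii and Panchenko (2002) apply it after removing the cost function by contraction. Closer to our approach, Germain et al. (2006) expand a loss as a power series in the margin and treat products of base hypotheses as new classifiers in a PAC-Bayes bound.

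The new proof is also related to the original one. For binary $H$, expanding $D_N(f,\dots,f)$ in all its arguments at once recovers the average over $g$, and both proofs apply Theorem 1 to the same functions. Fixing one argument at a time is then the method of conditional expectations (see Raghavan, 1988). Our contribution is the observation that, if one starts from the polar form, the random construction never has to be introduced.

## 4. Extensions

Inequality (2) holds for every sample, so any bound on its right side gives an error bound. We give two examples. Neither is needed for Theorem 3.

### 4.1. *A smaller confidence term*

If $k=|H|\ge2$, the factor $N(N+1)$ in Theorem 3 can be replaced by $\min\{N(N+1),4\}$. Since $D_N$ is symmetric, the union bound needs only one event for each of the $\binom{k+N-1}{N}$ multisets of $N$ hypotheses. (This count is equally available in the original proof.) By the negative binomial series,

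$$\sum_{N\ge2}\binom{k+N-1}{N}k^{-N}=(1-1/k)^{-k}-2\le2.$$

With the modified $\epsilon_N$, the events with $N=1$ have total probability at most $\delta/2$. Each remaining event has probability at most $k^{-N}\delta/4$, so these also contribute at most $\delta/2$.

### 4.2. *Infinite base classes*

Mason et al. state, without details, that a similar bound holds for classes of finite VC-dimension. Let $\Pi_H(n)$ be the largest number of distinct restrictions of $H$ to $n$ points. If $H$ has VC-dimension $d$ and $n\ge d\ge1$, then $\Pi_H(n)\le(en/d)^d$ (Sauer, 1972). We take $H$ countable so that suprema are measurable.

**Theorem 4.** *For a countable, nonempty class $H$ of functions from $X$ to $\{-1,1\}$, the conclusion of Theorem 3 holds with*

$$\epsilon_N=\sqrt{\frac{2B^2}{m}\left(N\ln\Pi_H(2m)+\ln\frac{N(N+1)}{\delta}\right)}.$$

**Proof:** Each $f\in\mathrm{co}(H)$ involves finitely many hypotheses, so the left side of (2) is at most $G_N=\sup_{\mathbf h\in H^N}D_N(\mathbf h)$. We bound $G_N$ by the symmetrization method of Vapnik and Chervonenkis (1971), in its standard exponential form.

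Put $\ell_{\mathbf h}(x,y)=M_N(yh_1(x),\dots,yh_N(x))$. Let $(x_i,y_i)$ be the examples in $S$, let $(x_i',y_i')$ be an independent copy of them, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. For $\lambda>0$,

$$\mathbf Ee^{\lambda mG_N}\le\mathbf E\sup_{\mathbf h}\exp\Big(\lambda\sum_{i=1}^m\sigma_i\big(\ell_{\mathbf h}(x_i',y_i')-\ell_{\mathbf h}(x_i,y_i)\big)\Big)\le\Pi_H(2m)^Ne^{m\lambda^2B^2/2}.$$

The first inequality follows from Jensen's inequality and the fact that swapping $(x_i,y_i)$ with $(x_i',y_i')$ preserves the joint distribution. For the second, condition on both samples. The functions $\ell_{\mathbf h}$ have at most $\Pi_H(2m)^N$ restrictions to them, and we bound the supremum by the sum over these restrictions. Each difference has magnitude at most $B$, so each term has expectation at most $\cosh(\lambda B)^m\le e^{m\lambda^2B^2/2}$.

Markov's inequality with $\lambda=\epsilon_N/B^2$ now gives

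$$\Pr[G_N\ge\epsilon_N]\le\Pi_H(2m)^N\exp\Big(-\frac{m\epsilon_N^2}{2B^2}\Big)=\frac{\delta}{N(N+1)},$$

and we sum over $N$. ∎

## 5. Conclusions

We have proved the theorem of Mason, Bartlett and Baxter, with its original constants, from Hoeffding's inequality and the fact that an affine function on a convex hull is largest at a vertex. The proof also explains the two parameters in the penalty: $N$ bounds the degree of a polynomial lying between the misclassification loss and the cost function, and $B$ bounds the range of its polar form.

The argument controls each tuple of base hypotheses separately, and so ignores the dependence between tuples that share most of their entries. It would be interesting to know whether a finer analysis of the maximum in (2) can shorten the proofs of the tight bounds of Larsen and Schalburg (2025).
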